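# Instance-Optimal Calibration for Moment Estimation Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a moment of an unknown function can be estimated from noiseless labels in two stages: fit the function, then correct the plug-in value with residuals weighted by the likelihood ratio. This is rate optimal when the ratio is bounded. We ask what the best correction is for one given target. For Sobolev balls, any known source density bounded above and below, and any known target, possibly singular, we determine the minimax risk up to constants independent of the target. The answer depends on the dimension $d$. For $d\ge3$, a suitable weight function is always optimal, although it need not be a truncated likelihood ratio. For $d\le2$, every weight function can fail, by a power of $\log n$ in the plane and by a power of $n$ on the line. Calibrating with pairs or triples of nearby residuals restores optimality. The Sobolev functions are assumed continuous, and Lipschitz when $d\le2$.

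## 1 Introduction

Under *covariate shift*, labels are collected under a source distribution $\mathbb P^\circ$, while the quantity of interest is defined under a target distribution $\mathbb P^*$. Zhang, Liu, Wang and Teng (2025) study the moment $I_f^q=\int f^q\,d\mathbb P^*$ of a function $f\in\mathcal W^{s,p}([0,1]^d)$ observed without noise at $n$ source points. They fit $\hat f$ on one half $\mathcal S_1$ of the sample and calibrate on the other half $\mathcal S_2$:

$$\int \hat f^q\,d\mathbb P^*+\frac2n\sum_{(x_i,y_i)\in\mathcal S_2}w(x_i)\big(y_i^q-\hat f^q(x_i)\big).\tag{1}$$

Here $w$ is the likelihood ratio. For $s>d/p$ and bounded $w$, they obtain the minimax rate $n^{-1/2-s/d}$ up to logarithms. When $w$ is large, they truncate it.

A worst-case rate does not tell us whether these weights suit the target at hand. It also says nothing about targets without a likelihood ratio, such as a fixed test set or a distribution on a surface. We therefore ask:

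*For a given source and target, what is the smallest attainable error, and is there always a weight function with which (1) attains it?*

Our contributions are the following.

<u>Contribution I</u>: **A lower bound for each target.** We bound the risk of every estimator from below by a modulus of continuity of $\mathbb P^*$ (Theorem 1). No supremum over distributions is taken, and $\mathbb P^*$ is arbitrary.

<u>Contribution II</u>: **A two-stage algorithm that matches it.** The bound is attained with no logarithmic loss (Theorem 2). The second stage uses single residuals when $d\ge3$, pairs when $d=2$ or $d=s=1$, and triples when $d=1$ and $s\ge2$.

<u>Contribution III</u>: **Reweighting suffices exactly when $d\ge3$.** We find the error of the best weight function in every dimension (Theorem 3). For $d\le2$ it can exceed the minimax risk by an unbounded factor (Corollary 1).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the minimax risk, Section 5 treats weight functions, and Section 6 computes examples. Section 7 concludes, and the proofs are in the appendix.

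## 2 Related Work

**Noiseless integration.** The rate $n^{-1/2-s/d}$, and the lower bound argument based on empty cells, go back to Bakhvalov (1959). Krieg, Novak and Sonnleitner (2022) attain this rate from uniform samples, and our first stage uses their idea of locally adapted polynomial fits. Blanchet, Chen, Lu and Ying (2023) treat moments, and Zhang et al. (2025) add covariate shift. Coste and Goldman (2026) study importance sampling in Wasserstein distance, a criterion in which the integrand may depend on the sample.

**Optimal weights.** With noisy labels, the risk for a linear functional is governed by a modulus of continuity (Donoho and Liu, 1991; Donoho, 1994). This theory gives optimal weights for treatment effects (Armstrong and Kolesár, 2021) and instance-dependent bounds without overlap (Mou et al., 2023). Combining such weights with a fitted regression is the augmented minimax linear estimator of Hirshberg and Wager (2021), and our estimator for $d\ge3$ is of that type. Guo et al. (2026) use regularized transport weights, and Chen and Gao (2025) treat noisy integrals over submanifolds. The lower bounds in this literature rely on label noise or condition on the design, so they do not determine the risk studied here.

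**Corrections of higher order.** U-statistic corrections are used by Robins et al. (2008), and differences between close pairs by Shen et al. (2020). Our construction with triples uses a telescoping sum, as in Rhee and Glynn (2015). Here these devices are needed even though both distributions are known.

## 3 Notation and Setup

**Notation.** Let $\Omega=[0,1]^d$. Let $\|f\|_{s,p}$ be the $\ell^p$ sum of the $L^p(\Omega)$ norms of the derivatives of $f$ of order at most $s$. Throughout, $s,q\ge1$ are integers, $2\le p\le\infty$, and

$$\gamma:=s-d/p>0;\qquad\text{if } d\le2,\text{ then also }\gamma>1\text{ or }p=\infty .$$

The first condition makes $\mathcal W^{s,p}$ a Banach algebra of continuous functions, so $I_f^q$ exists for every target. The second makes these functions Lipschitz. Define conjugate exponents by

$$\frac1a=\frac12+\frac1p,\qquad \frac1{a'}=\frac12-\frac1p .$$

**Problem Setup.** We observe $(x_i,f(x_i))_{i\le n}$, where the $x_i$ are i.i.d. with density $\underline b\le p^\circ\le\bar b$ and $\underline b>0$. The target $\mathbb P^*$ is any Borel probability measure on $\Omega$. Both distributions are known. The risk of the pair is

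$$R_n=\inf_{\hat H}\ \sup_{\|f\|_{s,p}\le1}\mathbb E\,|\hat H-I_f^q| .$$

The symbols $\lesssim,\asymp$ and the constants $A,c$ depend only on $d,s,p,q,\underline b,\bar b$. They hide no logarithms. We take $n$ even and larger than such a constant.

Put $h=1/\lceil n^{1/d}\rceil$ and partition $\Omega$ into cubes $C$ of side $h$ with centers $x_C$. Let $C^+$ be the concentric cube of side $3h$, intersected with $\Omega$. Write $\delta g(x,y)=h\,(g(x)-g(y))/|x-y|$.

**Definition 1 (Moduli of a target).** Define local norms by

$$|g|_{1,C}^2=h^{-d}\!\int_{C^+}g^2,\qquad |g|_{2,C}^2=|g|_{1,C}^2+h^{-2d}\!\iint_{C^+\times C^+}(\delta g)^2,\qquad |g|_{3,C}=\sup_{C^+}|g| .$$

For $k=1,2,3$, set

$$\omega_k=\sup\Big\{\int g\,d\mathbb P^*:\ \|g\|_{s,p}\le1,\ \ \big\|(|g|_{k,C})_C\big\|_{\ell^a}\le h^\gamma\Big\}.$$

The *calibration order* is

$$k_*=\begin{cases}1,&d\ge3,\\ 2,&d=2\ \text{ or }\ d=s=1,\\ 3,&d=1,\ s\ge2.\end{cases}$$

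## 4 The minimax risk of a target and its attainability

### 4.1 Minimax lower bound

**Theorem 1 (Lower Bound for Each Target).** *For every source and target as above, $R_n\gtrsim\omega_{k_*}$.*

**Target.** A constant $g$ shows that $\omega_k\gtrsim n^{-1/2-s/d}$. If $w\le B$, then

$$\int_Cg\,d\mathbb P^*\lesssim\big(Bh^d\,\mathbb P^*(C)\big)^{1/2}|g|_{1,C},$$

and Hölder's inequality gives $\omega_k\lesssim B^{1/2+1/p}n^{-1/2-s/d}$. This recovers the rate in $n$ of Zhang et al. The factor $B$ in their lower bound comes from test functions whose norm grows with $B$, whereas we fix the unit ball.

**Function Class.** For $p=\infty$,

$$\omega_1\asymp\sup\Big\{\int g\,d\mathbb P^*:\ \|g\|_{s,\infty}\le1,\ \|g\|_{L^2}\le n^{-1/2-s/d}\Big\}.$$

This is the Donoho–Liu modulus for labels with noise level $n^{-s/d}$. Thus for $d\ge3$, exact labels are no more useful than labels with that much noise, whatever the target.

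**Dimension.** Two exact labels at distance $th$ carry information of order $t^{-2}$ about a perturbation that affects only one of them. The integral $\int_{|y|\le1}|y|^{-2}dy$ is finite exactly when $d\ge3$. In lower dimensions, rare close pairs therefore change the risk.

### 4.2 Attainability

Let $F=f^q$, so that $\|F\|_{s,p}\lesssim1$. Measure a function locally by

$$\|e\|_C=\|e\|_{\mathcal W^{s,p}(C^+)}+h^{-s}\|e\|_{L^p(C^+)} .$$

**Assumption 1 (Optimal first stage).** The estimator $\hat F\in\mathcal W^{s,p}$ depends only on $\mathcal S_1$. Uniformly over $\|f\|_{s,p}\le1$, its residual $e=F-\hat F$ satisfies

$$\big\|\big((\mathbb E\|e\|_C^2)^{1/2}\big)_C\big\|_{\ell^p}\lesssim1 .$$

For $p<\infty$, this holds for $\hat F=\hat f^q$ whenever $\|\hat f\|_{s,p}\lesssim1$ and $\mathbb E\|\hat f-f\|_{L^p}^p\lesssim h^{sp}$. Appendix A.5 constructs a suitable $\hat F$ for every $p$.

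**Theorem 2 (Upper Bound for Each Target).** *Under Assumption 1, for $k\in\{1,k_*\}$, the estimator $\hat H_k$ below satisfies*

$$\sup_{\|f\|_{s,p}\le1}\mathbb E|\hat H_k-I_f^q|\lesssim\omega_k .$$

*Consequently $R_n\asymp\omega_{k_*}$. When $d=1$ and $s\ge2$, this reads $R_n\asymp h^\gamma\|(\mathbb P^*(C))_C\|_{\ell^{a'}}$.*

**Construction Procedure.** For a function $G$ on $\Omega^l$, let $U_l[G]$ be the average of

$$\frac{G(x_{i_1},\dots,x_{i_l})}{p^\circ(x_{i_1})\cdots p^\circ(x_{i_l})}$$

over ordered $l$-tuples of distinct points of $\mathcal S_2$. It is unbiased for $\int G$. The residual $e$ is observed at every point of $\mathcal S_2$.

*Orders one and two.* Consider kernels $\alpha_C\in L^2(C^+)$ and $\beta_C\in L^2(C^+\times C^+)$, extended by zero, with $\beta_C=0$ if $k=1$. Put

$$\alpha=\sum_C\alpha_C,\qquad \beta=\sum_C\beta_C,\qquad v_C^2=h^d\|\alpha_C\|_{L^2}^2+h^{2d}\|\beta_C\|_{L^2}^2 .$$

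Choose the kernels to minimize, within a factor of two, the convex criterion

$$\sup_{\|g\|_{s,p}\le1}\Big|\int g\,d\mathbb P^*-\int\alpha g-\iint\beta\,\delta g\Big|+h^\gamma\|v\|_{\ell^{a'}} .\tag{2}$$

Then set

$$\hat H_k=\int\hat F\,d\mathbb P^*+U_1[\alpha e]+U_2[\beta\,\delta e].$$

For $k=1$ this is (1) with weight function $\alpha/p^\circ$.

*Order three ($d=1$).* For $z\in[0,1]$ and $j\ge0$, let $I_j=z\pm h[4^{-j}/2,\,4^{-j}]$, with the plus sign if $z\le1/2$ and the minus sign otherwise. Let $\ell(x,y)$ be the value at $z$ of the line through $(x,e(x))$ and $(y,e(y))$. Define

$$G_z^{(2)}(x,y)=\ell(x,y)\frac{\mathbf 1_{I_0\times I_1}}{|I_0||I_1|},\qquad G_z^{(3)}(x,y,y')=\big(\ell(y,y')-\ell(x,y)\big)\sum_{j\ge0}\frac{\mathbf 1_{I_j\times I_{j+1}\times I_{j+2}}}{|I_j||I_{j+1}||I_{j+2}|},$$

and set

$$\hat H_3=\int\hat F\,d\mathbb P^*+\sum_{l=2}^3U_l\Big[\int G_z^{(l)}\,d\mathbb P^*(z)\Big].$$

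## 5 The Limits of Reweighting

We now allow any weight function $\tilde w$, chosen with knowledge of both distributions and of $n$. Let $\mathcal E=\{e:\|(\|e\|_C)_C\|_{\ell^p}\le1\}$ be the set of residuals of the size permitted by Assumption 1.

**Theorem 3 (Error of the Best Weight Function).** *In every dimension,*

$$\inf_{\tilde w}\ \sup_{e\in\mathcal E}\ \mathbb E\Big|\frac2n\sum_{x_i\in\mathcal S_2}\tilde w(x_i)e(x_i)-\int e\,d\mathbb P^*\Big|\asymp\omega_1 .$$

If $\hat F$ satisfies Assumption 1, then so does $\hat F+e$ for each $e\in\mathcal E$. The two resulting estimators of the form (1) differ by the quantity inside the absolute value. Hence no weight function can calibrate every optimal first stage to an accuracy of smaller order than $\omega_1$. For $d\ge3$ this is the minimax risk. For $d\le2$ it can be much larger, as the next section shows.

## 6 Examples

**Corollary 1 (A Fixed Test Set).** *Let $\mathbb P^*$ be uniform on $m\ge2$ points, at distance at least $h$ from each other and from $\partial\Omega$. In every dimension,*

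$$\omega_1\asymp h^\gamma m^{-1/p}\,m^{-\gamma/(2\gamma+d)} .$$

*The minimax risk is $R_n\asymp h^\gamma m^{-1/p}\varphi(m)$, with $\varphi$ as follows.*

| Case | $\varphi(m)$ | $\omega_1/R_n$ for $m\asymp n$ |
|---|---|---|
| $d\ge3$ | $m^{-\gamma/(2\gamma+d)}$ | $1$ |
| $d=2$ | $(m\log m)^{-\gamma/(2\gamma+2)}$ | $(\log n)^{\gamma/(2\gamma+2)}$ |
| $d=s=1$ | $\sqrt{(\log m)/m}$ | $n^{1/6}/\sqrt{\log n}$ |
| $d=1,\ s\ge2$ | $m^{-1/2}$ | $n^{1/(4\gamma+2)}$ |

The unit ball of $\mathcal W^{s,p}$ is equicontinuous. The same gaps therefore occur when the atoms are replaced by small enough balls, so that a likelihood ratio exists.

**Corollary 2 (Targets of Lower Dimension).** *Let $0\le\kappa<d$, and let the support of $\mathbb P^*$ be at distance at least $h$ from $\partial\Omega$. Suppose that balls of radius $t\le1$ centered on the support have mass $\asymp t^\kappa$. Put $\gamma_\kappa=s-(d-\kappa)/p$. Then*

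$$\omega_1\asymp n^{-\frac{\gamma_\kappa}{d}\cdot\frac{2\gamma_\kappa+d}{2\gamma_\kappa+d-\kappa}},$$

*with constants that also depend on those in the mass condition. For $d\ge3$ this is the minimax rate.*

**Remark (Truncation is not optimal).** Take $d\ge2$, $p=\infty$ and a uniform source. Let the target be uniform on the slab $[\frac12,\frac12+\frac1n]\times[\frac14,\frac34]^{d-1}$. With probability at least $1/2$, no point of $\mathcal S_2$ falls in the slab. The likelihood ratio, truncated at any level, then makes no correction, and a constant residual leaves an error of order $n^{-s/d}$. The upper bound in the proof of Corollary 2 applies with $\kappa=d-1$, so $\hat H_1$ has the smaller error $O\big(n^{-\frac sd\cdot\frac{2s+d}{2s+1}}\big)$.

## 7 Conclusion

An optimal first stage can be calibrated to be optimal for each individual target. A weight function achieves this for all targets exactly when $d\ge3$, and pairs or triples of residuals suffice otherwise.

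Three cases remain open. Our results do not cover $s\le d/p$, where the moment is undefined for some targets. They exclude the Sobolev classes in dimension $d\le2$ that contain non-Lipschitz functions. They also assume that the source density is bounded above and below.

## A Appendix

We use two families of smooth cutoffs with values in $[0,1]$, whose derivatives of order $l$ are $O(h^{-l})$. The function $\eta_C$ is supported in $C^+$ and equals one on the concentric cube of side $2h$. The functions $\chi_C$ form a partition of unity on $\Omega$ and satisfy $\eta_C\chi_C=\chi_C$.

If $g$ is feasible for $\omega_k$, put $\sigma_C=h^\gamma(h^{-\gamma}|g|_{k,C})^{a/p}$, and $\sigma_C=h^\gamma$ when $p=\infty$. Since $a/2+a/p=1$,

$$\|\sigma\|_{\ell^p}\le h^\gamma,\qquad \sum_C\frac{|g|_{k,C}^2}{\sigma_C^2}\le1 .\tag{3}$$

If $\sigma_C=0$, then $g$ vanishes on $C^+$, and we read $0/0$ as $0$.

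### A.1 Proof of Theorem 1

**Proof Sketch.** We hide a feasible $g$ behind a random smooth function. Given the design, the values of $g$ at the sample points can be reproduced by a small shift of that function's random coefficients. The next lemma bounds the size of the shift, and it is where the dimension enters.

Let $\nu=s+d/2+1/4$ and $\mathbb H=H^\nu(\mathbb R^d)$. For a function $u$ and distinct points $x_1,\dots,x_j$, let $N(u;x_1,\dots,x_j)$ be the least $\mathbb H$-norm of a function that agrees with $u$ at these points.

**Lemma 1 (Cost of interpolation).** *Suppose $k_*\le2$. Let $D\subset[-\frac32,\frac32]^d$ be a box and let $u$ be continuous on $D$. Write $|u|_k$ for the norm of Definition 1 on $D$ with $h=1$. Then, for all $j\ge1$,*

$$\int_{D^j}N(u;x_1,\dots,x_j)^2\,dx_1\cdots dx_j\le A^j|u|_{k_*}^2 .$$

*Proof.* Fix a smooth compactly supported $\Theta$ equal to one on $[-\frac32,\frac32]^d$. For $j=1$, use $u(x_1)\Theta$. Now let $j\ge2$. Powers of $j$ will be absorbed into $A^j$. By the Leibniz rule, for $x\in D$ and at most $j$ vectors $b_l$,

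$$\Big\|\Theta\prod_l\big(1-\langle b_l,\cdot-x\rangle\big)\Big\|_{\mathbb H}\le A^j\prod_l(1+|b_l|).\tag{4}$$

Each factor equals one at $x$. The choice $b=(y-x)/|y-x|^2$ makes it vanish at $y$, at a cost $1+|b|\lesssim|y-x|^{-1}$.

*Case $d\ge3$.* For each node $x_i$, use one such factor for every other node. This gives a function $L_i$ that equals one at $x_i$ and zero at the other nodes. The interpolant $\sum_iu(x_i)L_i$ shows that

$$N^2\le A^j\sum_iu(x_i)^2\prod_{l\ne i}|x_l-x_i|^{-2}.$$

Since $|y|^{-2}$ is locally integrable, the claim follows.

*Case $d=2$.* Fix a node $x$. List the other nodes as $y_1,y_2,\dots$, at distances $t_1\le t_2\le\cdots\le5$ from $x$. Group them in consecutive pairs, and let $\vartheta_l$ be the angle at $x$ between $y_{2l-1}$ and $y_{2l}$.

A pair at distances $t\le t'$ can be annihilated by two factors, at cost $\lesssim1/(tt')$. The line through the pair is at distance at least $t|\sin\vartheta_l|/2$ from $x$. So the pair can also be annihilated by one factor, at cost $\lesssim1/(t|\sin\vartheta_l|)$. The square of the smaller cost is

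$$\lesssim t^{-2}\,t'^{-3/2}\,|\sin\vartheta_l|^{-1/2}.$$

An unpaired last node has squared cost $\lesssim t^{-2}$. For odd $l\ge3$ we have $t_l^{-2}\le t_l^{-7/4}t_{l-1}^{-1/4}$. Thus (4) gives a function $L_x$, equal to one at $x$ and zero at the other nodes, with

$$\|L_x\|_{\mathbb H}^2\le A^j\,t_1^{-2}\prod_{l\ge2}t_l^{-7/4}\prod_l|\sin\vartheta_l|^{-1/2}.\tag{5}$$

Put $\rho=\min(t_2,1)$, with $\rho=1$ if $j=2$. Fix $x$ and its nearest node $y_1$, and integrate over the other nodes in polar coordinates around $x$. The radii determine the pairing, and the angular integrals contribute at most $A^j$. Since $t^{-15/8}\,t\,dt$ is integrable at zero, the two products in (5) have integral at most $A^j$, even after multiplication by $\rho^{-1/8}$.

Let $M=\lceil\nu\rceil$, and call $x$ *tight* if $t_1<\rho^{2M}/4$. A tight node and its nearest node are mutual nearest neighbors, so the pairs formed in this way are disjoint. In each such pair choose a tight member $x$, and call the other member $y$. Take a bump $B_x$ that equals one within distance $\rho/4$ of $x$, vanishes at distance $\rho$ or more, and satisfies

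$$\|B_x\|_{\mathbb H}^2\lesssim\rho^{-2M}\le|x-y|^{-1}.$$

We interpolate $u$ by summing $u(y)B_x+(u(x)-u(y))L_x$ over these pairs and $u(x)L_x$ over the remaining nodes. The squared norms of the three kinds of terms integrate as follows.

- The terms $u(y)B_x$ contribute at most $A^j\iint u(y)^2|x-y|^{-1}\le A^j\int u^2$.
- The terms $(u(x)-u(y))L_x$ contribute at most $A^j\iint(u(x)-u(y))^2|x-y|^{-2}$, by (5).
- A remaining node is not tight. Integrating $t_1^{-2}$ over $\rho^{2M}/4\le t_1\le5$ in the plane gives $O(\log(e/\rho))=O(\rho^{-1/8})$. These terms therefore contribute at most $A^j\int u^2$.

*Case $d=s=1$.* Here $\nu=7/4$. Sort the nodes increasingly. Let $\rho_i$ be the smaller of one and the distance from $\{x_i,x_{i+1}\}$ to the other nodes. Fix a smooth $\phi$ supported in $(-1,1)$ and equal to one near zero. Define

$$r_i(x)=\begin{cases}(x-x_i)\,\phi\big((x-x_i)/\rho_i\big),&x\le x_i,\\ x-x_i,&x_i\le x\le x_{i+1},\\ x_{i+1}-x_i+(x-x_{i+1})\,\phi\big((x-x_{i+1})/\rho_i\big),&x\ge x_{i+1}.\end{cases}$$

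This smooth function is zero at $x_1,\dots,x_i$ and equals $x_{i+1}-x_i$ at the later nodes. Both $r_i$ and $r_i'$ are $O(1)$. The second derivative is $O(1/\rho_i)$ and is supported on a set of length $2\rho_i$. The embedding $\mathcal W^{2,4/3}(\mathbb R)\subset H^{7/4}(\mathbb R)$ gives $\|\Theta r_i\|_{\mathbb H}\lesssim\rho_i^{-1/4}$.

Let $m_i$ be the slope of $u$ between $x_i$ and $x_{i+1}$. The function $\Theta\cdot(u(x_1)+\sum_im_ir_i)$ interpolates $u$, so

$$N^2\lesssim j\Big(u(x_1)^2+\sum_im_i^2\rho_i^{-1/2}\Big).$$

For a fixed pair, $\rho_i^{-1/2}$ has integral at most $A^j$ over the other nodes, because $|t|^{-1/2}$ is locally integrable. ∎

*Proof of Theorem 1.*

**Step 1: reduction to $q=1$.** In the Banach algebra $\mathcal W^{s,p}$, the binomial series shows that $f=c'(1+F)^{1/q}$ lies in the unit ball whenever $\|F\|_{s,p}\le c$, for small enough $c,c'$. The labels of $F$ determine those of $f$, and $I_f^q=(c')^q(1+\int F\,d\mathbb P^*)$. So we may assume $q=1$. By scaling, for any fixed $A$ there is an estimator $\hat H$ with risk $\lesssim R_n$ on the ball of radius $A$.

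Fix $g$ feasible for $\omega_{k_*}$, and take $\sigma$ as in (3).

**Step 2: empty cells.** Let $\zeta_C$ be independent symmetric random functions, supported in $C^+$, with $\|\zeta_C\|_{s,p}\lesssim h^{-\gamma}$. Then $Z=\sum_C\sigma_C\zeta_C$ satisfies $\|Z\|_{s,p}\lesssim1$, by (3) and bounded overlap. Put $Y_C=\sigma_C\int\zeta_C\,d\mathbb P^*$ and $Y=\sum_CY_C$. We claim that

$$\mathbb E|Y|\lesssim R_n .\tag{6}$$

Let $\mathcal V$ be the set of cells for which $C^+$ contains no sample point. Then $\pi_C:=\mathbb P(C\in\mathcal V)\ge c$. Given the design, reversing the signs of all $\zeta_C$ with $C\in\mathcal V$ preserves both the data and the prior. Hence, when $f=Z$,

$$\mathbb E|\hat H-Y|\ \ge\ \mathbb E\Big|\sum_{C\in\mathcal V}Y_C\Big|\ \ge\ \mathbb E\Big|\sum_C\pi_CY_C\Big|\ \ge\ c\,\mathbb E|Y| .$$

The second inequality is Jensen's, applied to the design. The third is the contraction principle for independent symmetric variables. This proves (6).

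If $k_*=3$, take $\zeta_C=\pm\eta_C$ with independent uniform signs. Khintchine's inequality, (3) and Cauchy–Schwarz give

$$R_n\gtrsim\Big(\sum_C\sigma_C^2\,\mathbb P^*(C)^2\Big)^{1/2}\ge\sum_C\mathbb P^*(C)\,|g|_{3,C}\ge\int g\,d\mathbb P^* ,$$

which finishes this case. From now on $k_*\le2$.

**Step 3: the prior.** Take a compactly supported orthonormal wavelet basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$ with regularity greater than $\nu$. Write $|\lambda|\ge0$ for the level, with the scaling functions at level zero, and put $\phi_\lambda=2^{-\nu|\lambda|}\psi_\lambda$. Every $u\in\mathbb H$ has a uniformly convergent expansion $u=\sum c_\lambda\phi_\lambda$ with $\|(c_\lambda)\|_{\ell^2}\lesssim\|u\|_{\mathbb H}$ (Meyer, 1992).

Let $\xi_{C,\lambda}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and set

$$\zeta_C(x)=\eta_C(x)\sum_\lambda\xi_{C,\lambda}\,\phi_\lambda\big((x-x_C)/h\big).$$

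Before rescaling, level $l$ of the series has $\mathcal W^{s,\infty}$ norm $O(2^{-l/4})$. So these functions meet the conditions of Step 2.

The derivative of the square root of the coefficient density has $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products. Therefore shifting the array $\xi$ by a vector $b$ changes its law by at most $(\pi/2)\|b\|_{\ell^2}$ in total variation.

**Step 4: hiding $g$.** Rescale $C^+$ by $x\mapsto(x-x_C)/h$. Let $N_C$ be the interpolation cost of $\chi_Cg$ at the sample points in $C^+$, with $N_C=0$ if there are none. Summing over the number $j$ of these points and applying Lemma 1,

$$\mathbb EN_C^2\le\sum_{j\ge1}\frac{(n\bar bh^d)^j}{j!}A^j\,|\chi_Cg|_{k_*,C}^2\lesssim|g|_{k_*,C}^2 .$$

The last step uses $nh^d\le1$ and $|\delta\chi_C|\lesssim1$.

Given the design, there are coefficients $c_C$ with $\|c_C\|_{\ell^2}\lesssim N_C$ such that

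$$\eta_C(x)\sum_\lambda c_{C,\lambda}\,\phi_\lambda\big((x-x_C)/h\big)=\chi_C(x)g(x)$$

at every sample point $x$. Inside $C^+$ this uses $\eta_C\chi_C=\chi_C$, and outside $C^+$ both sides vanish. So the labels of $Z+\theta g$ are exactly those of $Z$ after each $\xi_C$ is shifted by $\theta c_C/\sigma_C$. By Step 3 and (3), the laws of the data under the two priors are within total variation distance

$$A\theta\Big(\sum_C\frac{\mathbb EN_C^2}{\sigma_C^2}\Big)^{1/2}\lesssim\theta .$$

Choose a constant $\theta\in(0,1]$ that makes this distance at most $1/2$, and put $\Delta=\theta\int g\,d\mathbb P^*$. By (6), we have $\mathbb E|\hat H|\lesssim R_n$ under $Z$, and $\mathbb E|\hat H-\Delta|\lesssim R_n$ under $Z+\theta g$. These two expectations sum to at least $|\Delta|/2$. Taking the supremum over $g$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2 (Local U-statistics).** *Let $l\le3$ and $G=\sum_CG_C$, where $G_C\in L^2$ is supported in $(C^+)^l$. Then*

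$$\operatorname{Var}U_l[G]\lesssim h^{ld}\sum_C\|G_C\|_{L^2}^2 .$$

*Proof.* Hoeffding's variance formula and $p^\circ\ge\underline b$ give

$$\operatorname{Var}U_l[G]\lesssim\sum_{\emptyset\ne J\subset\{1,\dots,l\}}n^{-|J|}\Big\|\int G\,dx_{J^c}\Big\|_{L^2}^2 .$$

On the support of $G$, all coordinates lie within $O(h)$ of each other. By Cauchy–Schwarz, each squared norm is $\lesssim h^{d(l-|J|)}\|G\|_{L^2}^2$. Now use $n^{-1}\asymp h^d$ and bounded overlap. ∎

Rescaling $C^+$ to unit size turns $e$ into a function of $\mathcal W^{s,p}$ norm $\lesssim h^\gamma\|e\|_C$. Sobolev embedding therefore gives

$$\sup_{C^+}|e|\lesssim h^\gamma\|e\|_C.\tag{7}$$

The same bound holds for $\sup_{C^+\times C^+}|\delta e|$ if $d\le2$. It also holds for $h^{3/2}\|e''\|_{L^2(C^+)}$ if $d=1$ and $s\ge2$.

**Orders one and two.** The norm $|g|_{k,C}$ is a Hilbert norm of $g|_{C^+}$ when $k=1$, and of the pair $(g,\delta g)$ when $k=2$. By definition, $\omega_k$ is the norm of the functional $g\mapsto\int g\,d\mathbb P^*$ with respect to

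$$\max\big\{\|g\|_{s,p},\ h^{-\gamma}\|(|g|_{k,C})_C\|_{\ell^a}\big\}.$$

Extend this functional by Hahn–Banach to the direct sum of $\mathcal W^{s,p}$ and these Hilbert spaces. The Riesz representers of its Hilbert components are kernels for which (2) is at most $\omega_k$. So the chosen kernels make (2) at most $2\omega_k$.

Let $\Lambda(g)$ be the functional inside the absolute value in (2). The norm $\|g\|_{s,p}$ is the $\ell^p$ sum of finitely many norms on cells. A second application of Hahn–Banach therefore gives numbers $\lambda_C\ge0$ with

$$|\Lambda(e)|\le\sum_C\lambda_C\|e\|_C,\qquad \|\lambda\|_{\ell^{p'}}\le2\omega_k,\qquad \frac1p+\frac1{p'}=1 .$$

Given $\mathcal S_1$, the bias of $\hat H_k$ is $-\Lambda(e)$. Assumption 1 gives $\mathbb E|\Lambda(e)|\lesssim\omega_k$. By Lemma 2, (7) and Hölder's inequality with $1/a'+1/p=1/2$,

$$\mathbb E\operatorname{Var}(\hat H_k\mid\mathcal S_1)\lesssim h^{2\gamma}\sum_Cv_C^2\,\mathbb E\|e\|_C^2\lesssim h^{2\gamma}\|v\|_{\ell^{a'}}^2 .\tag{8}$$

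The right side is at most $4\omega_k^2$, as required.

**Order three.** Fix $z\in C$. All the intervals $I_j$ lie in $C^+$. Since $e$ is continuously differentiable, the average of $\ell$ over $I_j\times I_{j+1}$ tends to $e(z)$. Telescoping gives

$$\int G_z^{(2)}+\int G_z^{(3)}=e(z).$$

Let $J_j$ be the convex hull of $I_j\cup I_{j+2}$. The two lines in the $j$th term of $G_z^{(3)}$ meet at $y$, and their slopes differ by at most $\int_{J_j}|e''|$. Thus

$$|\ell(y,y')-\ell(x,y)|\le(4^{-j}h)^{3/2}\|e''\|_{L^2(J_j)} .$$

The boxes $I_j\times I_{j+1}\times I_{j+2}$ are disjoint and have volume $\asymp(4^{-j}h)^3$. The intervals $J_j$ have bounded overlap. Therefore

$$\|G_z^{(3)}\|_{L^2}\lesssim\|e''\|_{L^2(C^+)},\qquad \|G_z^{(2)}\|_{L^2}\lesssim h^{-1}\sup_{C^+}|e| .$$

So $\hat H_3$ is unbiased given $\mathcal S_1$. Minkowski's inequality, (7) and Lemma 2 give (8) with $v_C=\mathbb P^*(C)$. The risk is thus $\lesssim h^\gamma\|(\mathbb P^*(C))_C\|_{\ell^{a'}}$.

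It remains to compare this quantity with $\omega_3$. It is at least $\omega_3$ by Hölder's inequality. Conversely, let $t_C\ge0$ with $\|t\|_{\ell^a}=1$. Since $a\le p$, the function $c\,h^\gamma\sum_Ct_C\eta_C$ is feasible for $\omega_3$. Its integral is at least $c\,h^\gamma\sum_Ct_C\,\mathbb P^*(C)$, and we maximize over $t$. ∎

### A.3 Proof of Theorem 3

The upper bound is the case $k=1$ of Appendix A.2, applied to a deterministic residual.

For the lower bound, fix $\tilde w$ and write $T(e)=\frac2n\sum_{\mathcal S_2}\tilde w(x_i)e(x_i)$. Let $\varepsilon$ be its worst error over $\mathcal E$. Take $g$ feasible for $\omega_1$, and $\sigma_C$ as in (3).

On a box of unit size, $\|u\|_{L^p}\lesssim\|D^su\|_{L^p}+\|u\|_{L^2}$. Hence

$$\|g\|_C\lesssim\|g\|_{\mathcal W^{s,p}(C^+)}+h^{-\gamma}|g|_{1,C}.$$

As $a\le p$, the function $g$ lies in a constant multiple of $\mathcal E$. So do the functions $\sigma^-$ and $\sigma^+$ obtained by summing $\sigma_C\eta_C$ over the cells in the left and right halves of $\Omega$. Each of these two functions vanishes on a set of source probability at least $\underline b/4$.

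Let $V_i=\frac2n\tilde w(x_i)\sigma^+(x_i)$, and let $V'$ be an independent copy of $V$. Symmetrization, Khintchine's inequality and Jensen's inequality in $V'$ give

$$\varepsilon\gtrsim\mathbb E\Big|\sum_i(V_i-V_i')\Big|\gtrsim\mathbb E\|V-V'\|_{\ell^2}\ge\mathbb E\big\|(V_i\mathbf 1\{V_i'=0\})_i\big\|_{\ell^2}\gtrsim\mathbb E\|V\|_{\ell^2}.$$

The same holds for $\sigma^-$. Put $\bar\sigma=\sigma^-+\sigma^+$, so that $\bar\sigma\ge\sigma_C$ on $C$. By Cauchy–Schwarz,

$$|T(g)|\le\frac2n\Big(\sum_i\tilde w(x_i)^2\bar\sigma(x_i)^2\Big)^{1/2}\cdot\Big(\sum_i\frac{g(x_i)^2}{\bar\sigma(x_i)^2}\Big)^{1/2}.$$

The first factor has expectation $\lesssim\varepsilon$. The second has bounded second moment by (3). Markov's inequality now shows that, with positive probability, both $|T(g)|\lesssim\varepsilon$ and $|T(g)-\int g\,d\mathbb P^*|\lesssim\varepsilon$. Hence $\int g\,d\mathbb P^*\lesssim\varepsilon$. ∎

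### A.4 Proofs of the corollaries

Fix a bounded kernel $K$, supported in the unit ball, such that $\int K\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $s$. Put $K_t=t^{-d}K(\cdot/t)$. Local polynomial approximation gives

$$\Big|u(z)-\int K_t(x-z)u(x)\,dx\Big|\lesssim t^\gamma\|D^su\|_{L^p(\{|x-z|\le t\})}.\tag{9}$$

Fix also a smooth $\psi\ge0$, supported in the unit ball and equal to one on the ball of radius $1/2$.

**Proof of Corollary 1.** The last row of the table follows from the formula in Theorem 2. For the other claims, we show that on the ball of radius $1/2$, for $0<\tau\le1/16$,

$$|u(0)|\lesssim\tau^\gamma\|D^su\|_{L^p}+\Gamma(\tau)\,|u|_k ,\tag{10}$$

where, with $L=\log(1/\tau)$,

$$\Gamma(\tau)=\begin{cases}\tau^{-d/2},&k=1,\\ \tau^{-1}L^{-1/2},&k=d=2,\\ L^{1/2},&k=2,\ d=s=1.\end{cases}$$

The first case follows from (9) and Cauchy–Schwarz.

In the second case, let $\mu$ be the probability density proportional to $|y|^{-2}$ on $\sqrt\tau\le|y|\le1/2$. Then

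$$\int K_\tau u=\iint K_\tau(x)\mu(y)\big(u(x)-u(y)\big)\,dx\,dy+\int\mu u .$$

Apply Cauchy–Schwarz, using $\iint K_\tau(x)^2\mu(y)^2|x-y|^2\lesssim\tau^{-2}L^{-1}$ and $\|\mu\|_{L^2}\lesssim\tau^{-1/2}$.

In the third case, take the averages of $u$ on the dyadic intervals $[2^{-i-1},2^{-i}]$ between scales $1/2$ and $\tau$. The first is $\lesssim|u|_1$, and the last is within $O(\tau\|u'\|_{L^\infty})$ of $u(0)$. The squares of their $O(L)$ consecutive differences sum to $\lesssim|u|_2^2$. This proves (10).

Apply (10) to $u=g(z+h\,\cdot)$ at each test point $z$, and average. Hölder's inequality gives

$$\omega_k\lesssim h^\gamma m^{-1/p}\big(\tau^\gamma+\Gamma(\tau)m^{-1/2}\big).$$

In the three cases, choose $\tau$ to be a small constant times

$$m^{-1/(2\gamma+d)},\qquad (m\log m)^{-1/(2\gamma+2)},\qquad (m\log m)^{-1/2}.$$

This gives the upper bounds.

For the lower bounds, suppose $u$ is supported in the ball of radius $1/2$ and has $\mathcal W^{s,p}$ norm $\lesssim1$. Suppose also that $|u|_k\lesssim m^{-1/2}$ on $[-4,4]^d$. Then

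$$g=c\,h^\gamma m^{-1/p}\sum_zu\big((\cdot-z)/h\big)$$

is feasible, and its integral is $c\,h^\gamma m^{-1/p}u(0)$. Keep the same values of $\tau$.

In the first two cases take $u=\tau^\gamma\psi(\cdot/\tau)$. It has $|u|_1\lesssim\tau^{\gamma+d/2}$, and $|u|_2\lesssim\tau^{\gamma+1}L^{1/2}$ when $d=2$.

In the third case take

$$u(x)=\tau\log_+\frac1{2\max(|x|,\tau)} .$$

It is 1-Lipschitz and has $u(0)\asymp\tau L$. Each of the $O(L)$ relevant dyadic ranges of $\max(|x|,|y|)$ contributes $O(\tau^2)$ to the double integral in $|u|_2^2$. Hence $|u|_2\lesssim\tau L^{1/2}\lesssim m^{-1/2}$. ∎

**Proof of Corollary 2.** Put $\tau=h^{\kappa/(2\gamma_\kappa+d-\kappa)}$ and $t=\tau h$. The claimed rate is $t^{\gamma_\kappa}$.

Let $g$ be feasible, and set $\alpha(x)=\int K_t(x-z)\,d\mathbb P^*(z)$. By (9), Jensen's inequality and Fubini's theorem,

$$\Big|\int g\,d\mathbb P^*-\int\alpha g\Big|\lesssim t^{\gamma+\kappa/p}=t^{\gamma_\kappa}.$$

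We have $|\alpha|\lesssim t^{\kappa-d}$ and $\int_C|\alpha|\lesssim h^\kappa$, and the support of $\alpha$ meets $O(h^{-\kappa})$ cells. Therefore

$$\Big|\int\alpha g\Big|\lesssim\tau^{(\kappa-d)/2}h^{\kappa}\cdot h^{-\kappa/a'}h^\gamma=t^{\gamma_\kappa}.$$

This upper bound uses only the upper mass condition and the number of cells.

Conversely, let $g=c\,t^{\gamma_\kappa}\sum_z\psi((\cdot-z)/t)$, where $z$ runs over a maximal $t/2$-separated subset of the support. There are $O(t^{-\kappa})$ terms, so $\|g\|_{s,p}\le1$ for small $c$. The function meets $O(h^{-\kappa})$ cells, each with $|g|_{1,C}\lesssim c\,t^{\gamma_\kappa}\tau^{(d-\kappa)/2}$. The $\ell^a$ norm of these numbers is $\lesssim c\,h^\gamma$. So $g$ is feasible, and $\int g\,d\mathbb P^*\ge c\,t^{\gamma_\kappa}$. ∎

### A.5 A first stage satisfying Assumption 1

Choose finitely many small disjoint balls in the unit cube such that any choice of one point from each is unisolvent for polynomials of degree less than $s$, with uniformly bounded Lagrange polynomials. Call a subcube of $\Omega$ *good* if each of its rescaled copies of these balls contains a point of $\mathcal S_1$.

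For a cell $C$ and $i\ge2$, choose a cube $Q_{C,i}\subset\Omega$ of side $\min(2^ih,1)$ that contains $C^+$. Stop at the first $i$ for which $Q_{C,i}=\Omega$. The cube $Q_{C,i}$ fails to be good with probability $\lesssim e^{-c2^{id}}$.

Let $\pi_C$ interpolate $F$ at one sample point from each ball of the first good cube. If no cube is good, set $\pi_C=0$. Let $i$ be the index used, or the last index if no cube is good. The Bramble–Hilbert lemma and Sobolev embedding give

$$E_C:=\sum_{l\le s}h^{l-s}\|D^l(F-\pi_C)\|_{L^p(C^+)}\lesssim2^{is}\|F\|_{\mathcal W^{s,p}(Q_{C,i})}.$$

When no cube is good, this bound holds simply because $h^{-1}\le2^i$. An index $i>2$ is used only if the preceding cube is not good. Therefore

$$(\mathbb EE_C^2)^{1/2}\lesssim\sum_i2^{is}e^{-c2^{id}}\|F\|_{\mathcal W^{s,p}(Q_{C,i})}.$$

For fixed $i$, the cubes $Q_{C,i}$ overlap $O(2^{id})$ times. So the $\ell^p$ norm of the right side over $C$ is $\lesssim\|F\|_{s,p}\lesssim1$.

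Set $\hat F=\sum_C\chi_C\pi_C$. By the Leibniz rule, $\|F-\hat F\|_C$ is bounded by a constant times the sum of $E_{C'}$ over the $O(1)$ cells $C'$ near $C$. Assumption 1 follows. ∎
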